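# Alpha-Equivalence and Nominal Unification of Grammar-Compressed Expressions with Recursive Let

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for α-equivalence of ground higher-order expressions with recursive let that are compressed by linear straight-line tree grammars. The grammars may contain atom permutations, and filling a context may capture atoms. For input size $S$ and at most $d$ bindings per letrec ($d\ge2$), the running time is $S^{O((\log d)^c)}$, where $c$ is an absolute constant. This is quasipolynomial in general, and polynomial for fixed $d$, in particular for lambda-expressions. For unbounded $d$ the problem is polynomial-time Turing equivalent to String Isomorphism, and hardness already holds for DAGs. We derive two results on unification with expression variables and input compressed in this way: solvability with letrec remains in NP, and solvability without letrec is decidable in polynomial time.

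**Keywords:** Nominal unification, α-equivalence, recursive let, grammar compression, permutation groups

## 1. Introduction

Nominal unification [26] solves equations between expressions with binders modulo α-equivalence, and it can be done in polynomial time [5, 15]. Schmidt-Schauß, Kutsia, Levy, Villaret and Kutz [23] extended it to the recursive let of functional languages and proved the extended problem NP-complete. Two features of their work are our starting point. Results have to be compressed, since a unifier may be exponentially larger than its problem. Moreover, the bindings of a letrec are unordered, so an expression may be invariant under a nontrivial group of permutations of its free atoms.

A system that computes with compressed expressions needs an equality test, for instance to check a solution or to recognize that two reductions have met. For uncompressed letrec-expressions this test is Graph-Isomorphism-complete [24]. For DAGs, the algorithm of [23] gives a nondeterministic polynomial bound. The standard compression device of unification theory is stronger: tree grammars also share contexts, and thus describe terms of exponential depth. First-order equality and unification stay polynomial for such grammars [4, 10]. We ask what happens in the presence of binders and recursive let.

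Our algorithm **LetrecEq** cuts an expression into paths and represents every path as a compressed word without atom names. The letters of these words have symmetries, which interact along the word. The words are compared by repeatedly grouping letters into blocks. The obstacle is a long run of letters that are all isomorphic, since such a run need not be periodic. The main new ingredient is a local criterion: if all factors of a certain polynomial length are isomorphic, then the run is isomorphic to a power of one letter (Theorem 5.1).

*Related Work:* Equality of compressed words is polynomial by Plandowski [22]. We use the alternation of run and pair compression due to Mehlhorn, Sundar and Uhrig [21] and Jeż [13]. Lohrey, Maneth and Peternek [17] decide isomorphism of compressed unordered trees, without binders, in polynomial time. They also prove PSPACE-hardness for nonlinear grammars. Since letrec can express unordered trees, this explains our restriction to linear grammars.

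Linear-time equality of shared lambda-terms [6] concerns graphs in which every bound variable points to one fixed binder. Unfolding equivalence of letrec-expressions [11] is a different relation from α-equivalence. We know of no earlier deterministic polynomial test for lambda-expressions given by capturing tree grammars.

The group computations are delegated to the algorithms of Luks [19], Babai [1], and Grohe, Neuen and Schweitzer [12]. Replacing subobjects by cosets in a bottom-up pass is a known technique, developed in general form by Schweitzer and Wiebking [25, 27]. For DAGs that technique would suffice, but it cannot traverse paths of exponential length. Our paths are defined by logarithmic ranks, similarly to [9]. The elimination of names uses move-to-front coding [3], in the spirit of Baker's encoding of parameterized strings [2]. The stabilization argument in Theorem 5.1 has analogues for regular point systems [7] and group shifts [14]. Subgroup chains also bound the number of fixpoint equations in [23].

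*Results:* For two ground expressions given by a linear grammar, the set of all renamings that make them α-equivalent is computable in time $S^{O((\log d)^c)}$, and in polynomial time with an oracle for String Isomorphism (Theorem 6.2). Conversely, String Isomorphism reduces to α-equivalence of DAGs (Theorem 6.1). The NP bound of [23] for letrec unification extends to grammar-compressed input (Theorem 7.2). Without letrec, solvability of compressed nominal unification problems is in P (Theorem 7.3), which generalizes the polynomial decidability results of both [5, 15] and [10]. Atom variables and environment variables are not considered.

*Structure of the paper.* Sec. 2 illustrates the difficulties, and Sec. 3 fixes the language. Sec. 4 translates expressions into words, which are compared in Sec. 5. Sec. 6 determines the complexity of α-equivalence, and Sec. 7 treats unification. Sec. 8 concludes.

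## 2. Some intuitions

The usual ways of removing names destroy compression. Let $C_0=\lambda b.(f\,a\,\square)$ and $C_{i+1}=C_i[C_i]$. Then $\lambda a.C_m[a]$ has $2^m$ different de Bruijn indices. Labelling each position by its set of free atoms fails as well. For $D_0=(g\,\square)$ and
$$D_{i+1}=D_i[(f\ a_i\ D_i[\lambda a_i.\square])],$$
the copies of $D_0$ in $D_m[0]$ receive $2^m$ different labels. We will instead keep the free atoms in a list, ordered by most recent use, and record only list positions.

Recursive let adds symmetry. The swapping $(a\ b)$ fixes $\mathtt{letrec}\ c_1.a;\,c_2.b\ \mathtt{in}\ 0$ up to α-equivalence. With sharing, every permutation group arises in this way from an input of polynomial size (Sec. 6.1). Comparing two pieces of expressions therefore yields a coset of renamings.

Finally, equivalence of small pieces does not imply equivalence of the whole. Consider two nestings of contexts $(f\,a\,\square)$ in which the atoms follow the patterns $abcabc\ldots$ and $abacabac\ldots$. All pieces of length two look alike up to renaming, but the two expressions are different. Here pieces of length three reveal the difference. Theorem 5.1 shows that, with $n$ atoms, a run whose pieces of length $n^2+1$ all look alike is determined up to isomorphism by one such piece and its length.

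## 3. The ground language and its compression

### 3.1. Preliminaries

The ground expressions are those of [23]:
$$e::=a\mid\lambda a.e\mid(f\,e_1\ldots e_m)\mid(\mathtt{letrec}\ a_1.e_1;\ldots;a_m.e_m\ \mathtt{in}\ e).$$
The binders of a letrec are distinct, and the order of its bindings is irrelevant. We assume a constant $0$ and a pairing symbol, from which tuples are built. We write $\sim$ for α-equivalence and $FA(e)$ for the set of free atoms. A permutation acts on all atoms of an expression, including bound ones.

We write expressions uniformly as $F(s_1,\ldots,s_m)$. The *constructor* $F$ is an atom, a function symbol, some $\lambda a$, or a letrec with its list of binders. It binds a set $\mathit{Bind}(F)$ of atoms in all its children. The size of an expression is its number of constructors.

Up to $\sim$, the expression $\pi\cdot e$ depends only on the restriction of $\pi$ to $FA(e)$. Hence we may define
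$$\mathit{Eq}(e,e')=\{\varphi:FA(e)\to FA(e')\text{ bijective}\mid\varphi\cdot e\sim e'\}.$$
These sets are closed under composition and inversion, and $e\sim e'$ iff $\mathit{Eq}(e,e')$ contains an identity map.

Let $F,F'$ be the same function symbol, or two lambdas, or two letrecs with equally many bindings. A *matching* of $F$ and $F'$ is a bijection $\rho$ of their child positions that is the identity, except that it may permute letrec-bindings. It induces a bijection $\hat\rho:\mathit{Bind}(F)\to\mathit{Bind}(F')$. Other pairs of constructors have no matching. For non-atomic $e=F(s_1,\ldots,s_m)$ and $e'=F'(s'_1,\ldots,s'_{m'})$, the definition of α-equivalence reads as follows.

> $(*)$ A bijection $\varphi:FA(e)\to FA(e')$ is in $\mathit{Eq}(e,e')$ iff there is a matching $\rho$ such that, for every $i$, the map $\varphi\cup\hat\rho$ restricts to a member of $\mathit{Eq}(s_i,s'_{\rho(i)})$.

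### 3.2. Grammars

**Definition 3.1.** A *grammar* has term nonterminals $T$ and context nonterminals $C$. It is non-recursive and has exactly one rule per nonterminal, of one of the forms
$$T\to F(T_1,\ldots,T_m),\qquad T\to C[T'],$$
$$C\to\pi\cdot\square,\qquad C\to F(T_1,\ldots,\square,\ldots,T_m),\qquad C\to C'[C''].$$
A term nonterminal denotes an expression, and a context nonterminal denotes a function on expressions. Filling a hole may capture atoms. A *DAG* is a grammar without context nonterminals.

Linear straight-line grammars with several parameters can be brought into this form in polynomial time [18], by treating permutations as unary symbols.

Throughout, $S$ is the size of the input, $\mathbb A_0$ is its set of atoms, $n=\max(1,|\mathbb A_0|)$, and $d\ge2$ bounds the number of bindings per letrec. The sizes of the denoted expressions have polynomially many bits.

A *word grammar* is a non-recursive context-free grammar with one rule per nonterminal. Lengths, sums of letter weights over a factor, and a grammar for a factor with given end positions are computable in polynomial time [16]. If permutations act on the letters, we may also admit rules $A\to\pi\cdot A'$ and speak of a word grammar *with permutations*. The same operations remain polynomial, since permutations can be composed while descending the grammar.

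### 3.3. Permutation groups

A *coset* of bijections $\Omega\to\Omega'$ is either empty or a set $gG$ with $G\le\mathrm{Sym}(\Omega)$. It is stored as $g$ together with generators of $G$. Membership tests, reduction to $|\Omega|^2$ generators, and transversals for a chain of point stabilizers take polynomial time [8].

*String Isomorphism* asks whether a given group $G\le\mathrm{Sym}(\Omega)$ contains an element that maps one given colouring of $\Omega$ to another. It is polynomially equivalent to *Coset Intersection*, the question whether $gG\cap hH\neq\emptyset$. The coset of all solutions is obtained from polynomially many decision instances for point stabilizers of $G$ [20].

We use one operation, called a *transporter call*. Given a coset of bijections $\Omega\to\Omega'$ and corresponding unary and binary relations on $\Omega$ and $\Omega'$, it returns the subcoset that maps each relation onto its counterpart. This is String Isomorphism on $\Omega\times\Omega$.

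Let $\Gamma_d$ be the class of groups all of whose composition factors embed into $\mathrm{Sym}(d)$. It is closed under subgroups, homomorphic images and extensions [19].

**Theorem 3.2** ([12], building on [1, 19]). There is a constant $c$ such that String Isomorphism for groups in $\Gamma_d$ is decidable in time $|\Omega|^{O((\log d)^c)}$.

## 4. From expressions to words

### 4.1. Trunks

A *frame* is an expression $F(s_1,\ldots,s_m)$ in which at most one child is replaced by $\square$. The remaining children are its *side children*.

The *rank* of an expression is $\lfloor\log_2(\text{size})\rfloor$. At most one child has the same rank as its parent. Hence the positions of $e$ that have the rank of $e$ form a path from the root. The *trunk* of $e$ is the word $x_1\ldots x_m$ of frames along this path. Thus $e=x_1[\ldots x_{m-1}[x_m]\ldots]$, the frame $x_m$ has no hole, and all side children have smaller rank than $e$.

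**Lemma 4.1.** In polynomial time one can compute a set of *principal* expressions, including the values of all term nonterminals, and a word grammar with permutations for their trunks. Every side child in these trunks has the form $\pi\cdot e$ with $e$ principal.

*Proof.* A context nonterminal $C$ denotes a function $e\mapsto x_1[\ldots x_m[\pi_C\cdot e]\ldots]$. The permutation $\pi_C$ and a word grammar for $w_C=x_1\ldots x_m$ are obtained bottom-up. For $C\to C'[C'']$ we have $\pi_C=\pi_{C'}\pi_{C''}$ and $w_C=w_{C'}(\pi_{C'}\cdot w_{C''})$.

Define the *spine* $w_T$ of a term nonterminal as follows. For $T\to C[T']$ it is $w_C(\pi_C\cdot w_{T'})$. For $T\to F(T_1,\ldots,T_m)$ it is $F(T_1,\ldots,T_{m-1},\square)\,w_{T_m}$, or just $F$ if $m=0$. All side children of spines are permuted values of term nonterminals.

On every spine, and for every rank that occurs there, declare the subexpression at the first position of that rank principal. There are polynomially many of these. Sizes decrease along a spine and are sums over suffixes, so binary search finds the positions.

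The trunk of a principal expression of rank $j$ follows its spine down to the last frame $x$ of rank $j$. The hole of $x$, if there is one, contains a principal expression, which we fill in. If no side child of $x$ has rank $j$, the trunk ends with this filled frame. Otherwise exactly one side child $\pi\cdot e$ has rank $j$, and $e$ is a smaller principal expression. We make this child the hole and continue with $\pi$ applied to the trunk of $e$. Thus each trunk needs one factor of a spine, one new frame, and at most one reference to the trunk of a smaller expression. ∎

The polynomially many frames that are terminals of this word grammar are called *basic*. Every letter of a trunk is given as $\pi\cdot x$ with $x$ basic.

### 4.2. Cell systems

**Definition 4.2.** A *cell system* is a set of letters with the following data. Each letter $x$ has sets $\mathit{top}(x)$ and $\mathit{bot}(x)$, each of the form $\{1,\ldots,p\}$ with $0\le p\le n$, and a partial bijection between them. The pairs of this partial bijection are the *wires* of $x$. The points of $\mathit{top}(x)\sqcup\mathit{bot}(x)$ on no wire are its *pins*.

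For all letters $x,y$ there is a set $\mathit{Iso}(x,y)$ of pairs of bijections $\mathit{top}(x)\to\mathit{top}(y)$ and $\mathit{bot}(x)\to\mathit{bot}(y)$, such that:

1. $\mathit{Iso}(x,x)$ contains the identity, and the sets are closed under composition and inversion.
2. Every member maps the wires of $x$ onto those of $y$. For a pair with this property, membership depends only on its restriction to the pins.

We store $\mathit{Iso}(x,y)$ as the coset $\mathit{Iso}^\circ(x,y)$ of its restrictions to the pins. The system is *$d$-bounded* if all groups $\mathit{Iso}^\circ(x,x)$ are in $\Gamma_d$.

A *word* is a nonempty sequence $x_1\ldots x_m$ with $\mathit{bot}(x_i)=\mathit{top}(x_{i+1})$. Its top is that of $x_1$, its bottom is that of $x_m$, and its wires are obtained by composing those of its letters. An *isomorphism* from $u=x_1\ldots x_m$ to $v=y_1\ldots y_m$ is a sequence $(\varphi_0,\ldots,\varphi_m)$ with
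$$(\varphi_{i-1},\varphi_i)\in\mathit{Iso}(x_i,y_i)\quad\text{for all }i.$$
Let $\mathit{Iso}(u,v)$ consist of the pairs $(\varphi_0,\varphi_m)$ of all isomorphisms. It is empty if the lengths differ.

Words again satisfy the two conditions. For the second, a change of the bijection between the wires of $u$ and $v$ can be made simultaneously at all intermediate points of these wires. Hence words may be used as letters of a new cell system.

**Lemma 4.3.** Let $|u_1|=|v_1|$. Then $\mathit{Iso}(u_1u_2,v_1v_2)$ is computable from $\mathit{Iso}(u_1,v_1)$, $\mathit{Iso}(u_2,v_2)$ and the wires, in polynomial time with one transporter call. In a $d$-bounded system this call concerns a group in $\Gamma_d$, and the system of words is $d$-bounded.

*Proof.* If one of the two given sets is empty, so is the result. Otherwise let $M=\mathit{bot}(u_1)$, and let $M_i\subseteq M$ be the set of those points that are pins of $u_i$. Define $M'$ and $M'_i$ likewise for $v_1,v_2$. Note that $|M|=|M'|$.

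Take $g_i\in\mathit{Iso}^\circ(u_i,v_i)$ for $i=1,2$. They belong to a common isomorphism iff $g_1|_{M_1}\cup g_2|_{M_2}$ is an injective function. Indeed, such a function extends to a bijection $M\to M'$, and the wires then determine the remaining values at the top and the bottom.

On the disjoint union of the pins of $u_1$ and $u_2$, relate the two copies of each point of $M_1\cap M_2$. The condition says that $g_1\sqcup g_2$ maps this relation onto its counterpart. So one transporter call on the product of the two cosets finds all admissible pairs.

Every pin of $u_1u_2$ is a pin of one factor, or is connected by a wire to a pin of the other. Hence the result is read off from these pairs. Its group is a homomorphic image of a subgroup of the product group. Induction on the length gives the claims about $\Gamma_d$. ∎

### 4.3. The cells of a trunk

For a frame $x$, let $\mathit{Bind}(x)$ be the set of binders of its constructor. Let $\mathit{Use}(x)$ consist of the free atoms of the side children that are not in $\mathit{Bind}(x)$. If $x$ is an atom $a$, let $\mathit{Use}(x)=\{a\}$. Put $\mathit{At}(x)=\mathit{Use}(x)\cup\mathit{Bind}(x)$.

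We order $\mathit{Use}(x)$ arbitrarily for basic frames, and transport this order to $\pi\cdot x$. For a duplicate-free list $L$ over $\mathbb A_0$, define the concatenation
$$x{\uparrow}L=\mathit{Use}(x)\,(L\setminus\mathit{At}(x)).$$
If $L$ lists $FA(e)$, then $x{\uparrow}L$ lists $FA(x[e])$.

A *cell* is a pair $(x,L)$, where $L$ is empty if $x$ has no hole. Its bottom is $L$ and its top is $x{\uparrow}L$. We identify atoms with their positions in these lists. The wires are given by the atoms of $L\setminus\mathit{At}(x)$.

Consider cells $(x,L)$ and $(y,L')$ with non-atomic frames and side children $s_i$ and $s'_i$. A pair $(\varphi,\psi)$ of bijections is in their set $\mathit{Iso}$ if there is a matching $\rho$ such that:

- $\rho$ maps the side positions onto the side positions;
- $\varphi\cup\hat\rho$ restricts to $\psi$ on $L$;
- $\varphi\cup\hat\rho$ restricts to a member of $\mathit{Eq}(s_i,s'_{\rho(i)})$ for every side position $i$.

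For two atomic frames, $\mathit{Iso}$ contains the only possible pair. If exactly one frame is atomic, it is empty. The conditions of Definition 4.2 hold, since $\varphi\cup\hat\rho$ maps $\mathit{At}(x)$ onto $\mathit{At}(y)$ and the other atoms do not affect the side children.

**Lemma 4.4.** Given the sets $\mathit{Eq}$ for all pairs of side children, the set $\mathit{Iso}$ of two cells is computable in polynomial time with one transporter call. If the groups $\mathit{Eq}(s,s)$ of the side children are in $\Gamma_d$, then so are the groups of the call and of the result.

*Proof.* Assume that the frames are non-atomic and $|L|=|L'|$, the other cases being trivial. The *slots* of $x$ are its child positions and the pairs $(a,i)$, where $i$ is a side position and $a\in FA(s_i)$. The slot $(a,i)$ *carries* $a$. The position of a letrec-binding, or of the body of a lambda, carries its binder. Every atom of $\mathit{At}(x)$ is carried by some slot.

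Consider all bijections between the slots of $x$ and $y$ that are assembled from a matching $\rho$ respecting side positions and from members of the sets $\mathit{Eq}(s_i,s'_{\rho(i)})$. They form a coset. To compute it, classify the side children in letrec-bindings by nonemptiness of $\mathit{Eq}$, compare the multiplicities in $x$ and $y$, and compare the other positions individually. Its group is a direct product of wreath products $\mathit{Eq}(s,s)\wr\mathrm{Sym}(m)$ with $m\le d$.

Apply a transporter call for the relations "carry the same atom" and "carries an atom of the bottom list". The resulting maps induce exactly the possible restrictions of $\varphi\cup\hat\rho$ to $\mathit{At}(x)$. These determine the action on the pins. ∎

Let $x_1\ldots x_m$ be the trunk of a principal expression $e$. Let $L_m$ be empty and $L_{i-1}=x_i{\uparrow}L_i$. Put
$$\mathit{word}(e)=(x_1,L_1)\ldots(x_m,L_m).$$
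Its top lists $FA(e)$ and its bottom is empty.

**Lemma 4.5.** $\varphi\in\mathit{Eq}(e,e')$ iff $(\varphi,\emptyset)\in\mathit{Iso}(\mathit{word}(e),\mathit{word}(e'))$.

*Proof.* We use induction along the trunks. Atoms are immediate. A matching as in $(*)$ relates children of equal size. Hence one trunk continues iff the other does, and the continuing children $e_1,e'_1$ are matched.

If both trunks end, $(*)$ is the definition of $\mathit{Iso}$. If both continue, $(*)$ says that there is a $\psi\in\mathit{Eq}(e_1,e'_1)$ such that $(\varphi,\psi)$ is in the set $\mathit{Iso}$ of the first cells. ∎

### 4.4. Removing the names

The *code* of a cell $(\pi\cdot x,L)$ with $x$ basic consists of $x$, the number $|L|$, and, for every $a\in\mathit{At}(x)$, the position of $\pi(a)$ in $L$ if there is one. Up to α-equivalence of side children, cells with the same code differ by a renaming that preserves the positions in both lists. They have the same wires and the same sets $\mathit{Iso}$, so we regard them as the same letter.

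**Lemma 4.6.** An ordinary word grammar over codes for all words $\mathit{word}(e)$, with $e$ principal, is computable in polynomial time.

*Proof.* Let $A$ be a nonterminal of the grammar of Lemma 4.1, with value $w=x_1\ldots x_m$. We may assume that right-hand sides have length at most two. For an arbitrary start list $L_m=L$, define $L_{i-1}=x_i{\uparrow}L_i$. Let $K_i$ be the value of $L_i$ for empty $L$, and let $M_i=\bigcup_{j>i}\mathit{At}(x_j)$. Downward induction gives
$$L_i=K_i\,(L\setminus M_i),\qquad K_i\subseteq M_i.\tag{1}$$
Write $K(w)=K_0$ and $M(w)=M_0$. Then
$$K(ww')=K(w)\,(K(w')\setminus M(w)),\qquad M(ww')=M(w)\cup M(w'),$$
and both functions commute with permutations. Applying this to a grammar for a suffix, we can compute $K_i$, $M_i$ and $L_i$ for any given $i$ in polynomial time.

Call $i$ *critical* for $A$ if $\mathit{At}(x_i)\not\subseteq M_i$. There are at most $n$ critical positions, and they can be found by binary search on $|M_i|$. They leave at most $n+1$ maximal intervals of non-critical positions, called *stretches*.

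On a stretch, $M_i$ is constant and contains $\mathit{At}(x_i)$. By (1), an atom of $\mathit{At}(x_i)$ then occurs in $L_i$ iff it occurs in $K_i$, and at the same position. Hence the codes on a stretch depend on $L$ only through the number $q=|L\setminus M_i|$. Introduce a nonterminal $[A,j,q]$ for the codes of the $j$-th stretch, for each possible $q\le n$.

A position that is critical for $A$ is also critical for the nonterminal on the right-hand side of $A$ that derives it. So a stretch of $A$ is a concatenation of $O(n)$ whole stretches and single critical positions of these nonterminals. To obtain the rule of $[A,j,q]$, choose any list $L$ that yields the number $q$, and compute the lists at these $O(n)$ places. This gives the codes of the single positions and the parameters of the stretches. Permutations in rules disappear, because codes are invariant under renaming a word together with its start list.

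Finally, $\mathit{word}(e)$ is assembled in the same way from the stretches and critical positions of its trunk, using the empty start list. Unreachable nonterminals are discarded. ∎

## 5. An isomorphism algorithm for compressed words

We are given a finite cell system with its table of sets $\mathit{Iso}$, and word grammars for two words $u,v$. The task is to compute $\mathit{Iso}(u,v)$. Lemma 4.3 does not suffice, since the two grammars may split their words at unrelated positions.

### 5.1. Uniform words

Put $k=n^2$, so that $k\ge\log_2(n!)$. A *window* is a factor of length $k+1$. A word is *uniform* if it has length at least $k+2$ and all its windows are isomorphic.

Let $x$ be a letter with $\mathit{top}(x)=\mathit{bot}(x)$, and let $\gamma$ be a permutation of this set. The *twist* of $x$ by $\gamma$ is a new letter $B$: a copy of $x$ whose bottom points are renumbered so that $(\mathrm{id},\gamma)\in\mathit{Iso}(B,x)$. Its wires and its sets $\mathit{Iso}$ are transported from $x$ along this pair. Adding $B$ yields a cell system again, and preserves $d$-boundedness.

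**Theorem 5.1.** Every uniform word $w=x_1\ldots x_m$ is isomorphic to $B^m$. Here $B$ is the twist of $x_1$ by the top component of any isomorphism from the first window of $w$ to the second.

*Proof.* Let $(\chi_0,\ldots,\chi_{k+1})$ be that isomorphism, so that $(\chi_{i-1},\chi_i)\in\mathit{Iso}(x_i,x_{i+1})$. Put $\gamma_0=\mathrm{id}$ and $\gamma_i=\chi_{i-1}\gamma_{i-1}$. By the definition of $B$ we have $(\gamma_0,\gamma_1)\in\mathit{Iso}(B,x_1)$. Composing successively with the pairs $(\chi_{i-1},\chi_i)$ gives
$$(\gamma_{i-1},\gamma_i)\in\mathit{Iso}(B,x_i)\quad\text{for }i\le k+1.$$
So the first window, and therefore every window, is isomorphic to $B^{k+1}$.

Let $H_0=\mathrm{Sym}(\mathit{bot}(B))$. For $j\ge1$ let $H_j$ be the group of bottom components of $\mathit{Iso}(B^j,B^j)$. An automorphism of $B^{j+1}$ restricts to its last $j$ letters, so $H_{j+1}\le H_j$. Moreover,
$$H_{j+1}=\{\psi\mid(\varphi,\psi)\in\mathit{Iso}(B,B)\text{ for some }\varphi\in H_j\}.$$
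Hence the chain is constant as soon as two consecutive groups agree. A proper step at least halves the order, and thus
$$H_j=H_k\quad\text{for all }j\ge k.\tag{2}$$

We show by induction on $i\ge k+1$ that $x_1\ldots x_i$ is isomorphic to $B^i$. The base case is the first window. Let $i<m$, and take isomorphisms
$$(\varphi_0,\ldots,\varphi_i):B^i\to x_1\ldots x_i,\qquad(\psi_0,\ldots,\psi_{k+1}):B^{k+1}\to x_{i-k+1}\ldots x_{i+1}.$$
Both restrict to isomorphisms $B^k\to x_{i-k+1}\ldots x_i$. Therefore $\varphi_i^{-1}\psi_k\in H_k$. By (2) there is an automorphism $(\eta_0,\ldots,\eta_i)$ of $B^i$ with $\eta_i=\varphi_i^{-1}\psi_k$. Since $\varphi_i\eta_i=\psi_k$, the sequence
$$(\varphi_0\eta_0,\ldots,\varphi_i\eta_i,\psi_{k+1})$$
is an isomorphism $B^{i+1}\to x_1\ldots x_{i+1}$. ∎

**Corollary 5.2.** Let $w,w'$ be given by word grammars, and let $w$ be uniform. Then $\mathit{Iso}(w,w')$ is computable in polynomial time with transporter calls as in Lemma 4.3.

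*Proof.* Assume $|w|=|w'|=m$. Compare the first two windows of $w$ letter by letter, using Lemma 4.3, and form $B$.

A power of $B$ can be split at any position into two powers of $B$. Hence Lemma 4.3 computes $\mathit{Iso}(B^{|z|},z)$ bottom-up for the value $z$ of every nonterminal of the two grammars. By Theorem 5.1 there is some $g\in\mathit{Iso}(B^m,w)$, and then
$$\mathit{Iso}(w,w')=\mathit{Iso}(B^m,w')\,g^{-1}.\qquad∎$$

### 5.2. Rules of the algorithm WordIso

**Definition 5.3.** The state of **WordIso** consists of a finite cell system and a word grammar for two words $u,v$. Let $N=|u|$. The first applicable rule is used.

- **(Length)** If $|v|\ne N$, return $\emptyset$.
- **(Short)** If $N\le2k+2$, compute $\mathit{Iso}(u,v)$ letter by letter and return it.

Otherwise, colour the windows of $u$ and $v$ by their isomorphism classes. *Cut* $i$ of a word lies between its letters $i$ and $i+1$. For $1\le i\le N-k-1$, label it with the pair of colours of the windows starting at $i$ and $i+1$.

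- **(Runs)** If at least half of the labelled cuts of $u$ have two equal colours, delete all cuts with two equal colours, in both words.
- **(Pairs)** Otherwise choose a set $Z$ of colours such that at least a quarter of the cuts of $u$ with unequal colours have their first colour in $Z$ and their second outside $Z$. Delete all such cuts, in both words.

The remaining cuts divide the words into *blocks*. The algorithm continues with the two words of blocks. The wires and the sets $\mathit{Iso}$ of blocks are those they have as words over the previous letters.

**Theorem 5.4.** WordIso computes $\mathit{Iso}(u,v)$ in polynomial time with transporter calls. If the initial system is $d$-bounded, all calls concern groups in $\Gamma_d$.

*Proof.* *Correctness.* Let $u',v'$ be the words of blocks after one round. Isomorphisms of consecutive blocks can be concatenated, so
$$\mathit{Iso}(u',v')\subseteq\mathit{Iso}(u,v),\tag{3}$$
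whichever cuts were deleted. Conversely, an isomorphism from $u$ to $v$ restricts to all windows. The labels of corresponding cuts are then equal, the same cuts are deleted, and the isomorphism restricts to the blocks. So equality holds in (3).

*Number of rounds.* There are at least $N/2$ labelled cuts in $u$, and either rule deletes at least an eighth of them. Thus $N$ shrinks to at most $15N/16$, and the number of rounds is polynomial.

*Choosing the cuts.* We allow right-hand sides of any length, and assume that the two start symbols occur in none of them. Let the right-hand sides contain $r$ occurrences of nonterminals and $s$ occurrences of letters.

Attribute each occurrence of a factor of length $k+2$ to the lowest node of the derivation tree that contains it. In the rule at this node, it starts at an explicit letter or at one of the last $k+1$ letters of a nonterminal occurrence. So these factors can be listed from at most $s+(k+1)r$ places. Their frequencies follow from the number of times each rule is used. Their windows are compared by Lemma 4.3.

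A random set $Z$ selects a cut with unequal colours with probability $1/4$. The method of conditional expectations finds a suitable $Z$ deterministically.

*The new grammar.* Let $A$ have value $w$. Call cut $i$ of $w$ *firm* if $i\le|w|-k-1$ and it is not deleted. This depends on $w$ only, and not on where $A$ occurs. The new nonterminal $\bar A$ derives the blocks between the first and the last firm cut of $A$. It is omitted if there are no such blocks.

Let $A'$ occur in the rule of $A$. The firm cuts of this occurrence are firm for $A$, and $A$ has no further firm cuts between them. So the rule of $\bar A$ consists of the corresponding nonterminals $\bar{A'}$ and some explicit blocks. An explicit block ends at one of the following places:

- directly after an explicit letter;
- directly after one of the last $k+1$ letters of a nonterminal occurrence;
- at the first firm cut of a nonterminal occurrence.

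Testing these candidates bottom-up yields all new rules, together with the first and last firm cuts. For each start symbol we add the at most $k+2$ blocks outside its firm cuts.

Thus $r$ does not increase, and $s$ increases by at most $(k+2)(r+2)$ in each round. The grammar remains of polynomial size, and so does the alphabet.

*The new table.* Each explicit block is a factor of the value of an old nonterminal, and so has a grammar of polynomial size. Rule (Pairs) never deletes two consecutive cuts, so its blocks have length at most two. After (Runs), all windows inside a block have the same colour. Hence every block has length at most $k+1$ or is uniform.

The table is therefore computed by Lemma 4.3 and Corollary 5.2, and the wires by composition along the grammars. Generating sets are reduced after each step, and the old letters are discarded. By Lemma 4.3, all systems that arise from a $d$-bounded one are $d$-bounded. ∎

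## 6. Soundness, completeness, and complexity of LetrecEq

### 6.1. String-Isomorphism-hardness for DAGs

**Theorem 6.1.** Coset Intersection, and hence String Isomorphism, reduces in polynomial time to α-equivalence of ground letrec-expressions given by DAGs.

*Proof.* Let the groups act on atoms $a_1,\ldots,a_m$, and let $b_i,c_i$ be further atoms. For $t$ with $FA(t)\subseteq\{a_1,\ldots,a_m\}$, let $\mathit{Stab}(t)$ be the group of those permutations $\kappa$ of the $a_i$ with $\kappa\cdot t\sim t$. For a permutation $\pi$ of the $a_i$ put
$$[\pi]t=\mathtt{letrec}\ b_1.\pi(a_1);\ldots;b_m.\pi(a_m)\ \mathtt{in}\ (\mathtt{letrec}\ a_1.b_1;\ldots;a_m.b_m\ \mathtt{in}\ t).$$
This expression contains $t$ unchanged, so $t$ can be shared in a DAG.

The inner letrec has only the $b_i$ free, and thus $\kappa\cdot[\pi]t\sim[\kappa\pi]t$. When $[\pi]t$ is compared with $[\pi']t$, the right-hand sides force both matchings. They rename the inner binders by $\pi'^{-1}\pi$. Therefore
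$$\kappa\cdot[\pi]t\sim[\pi']t\iff\kappa\pi\,\mathit{Stab}(t)=\pi'\,\mathit{Stab}(t).\tag{4}$$

Given a group $G$, compute its chain of point stabilizers $G=G_0\ge\ldots\ge G_m=1$. Put $t_m=(a_1,\ldots,a_m)$. If $\tau_1,\ldots,\tau_l$, with $l\le m$, represent the left cosets of $G_i$ in $G_{i-1}$, put
$$t_{i-1}=\mathtt{letrec}\ c_1.[\tau_1]t_i;\ldots;c_l.[\tau_l]t_i\ \mathtt{in}\ 0.$$
We have $\mathit{Stab}(t_m)=G_m$. Suppose $\mathit{Stab}(t_i)=G_i$. By (4), $\kappa$ fixes $t_{i-1}$ iff it permutes the cosets $\tau_jG_i$, which holds iff $\kappa\in G_{i-1}$. So $t_G:=t_0$ has stabilizer $G$ and a DAG of size $O(m^3)$.

Let $\mathit{env}$ be $a_1.0;\ldots;a_m.0$. By $(*)$ and (4),
$$\mathtt{letrec}\ \mathit{env}\ \mathtt{in}\ ([\mathrm{id}]t_G,[\mathrm{id}]t_H)\ \sim\ \mathtt{letrec}\ \mathit{env}\ \mathtt{in}\ ([g]t_G,[h]t_H)$$
holds iff some $\kappa$ satisfies $\kappa G=gG$ and $\kappa H=hH$. This means $gG\cap hH\ne\emptyset$. ∎

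### 6.2. Properties of the algorithm LetrecEq

The algorithm **LetrecEq** first computes the principal expressions and the grammar for their words (Lemmas 4.1 and 4.6). Then it treats the ranks in increasing order. For each rank it computes the table of the cells in the words of that rank (Lemma 4.4), and runs WordIso on every pair of these words.

**Theorem 6.2.** Let $e,e'$ be ground expressions given by a grammar of size $S$, with at most $d$ bindings per letrec, where $d\ge2$. LetrecEq computes $\mathit{Eq}(e,e')$ in deterministic time $S^{O((\log d)^c)}$, and in polynomial time with an oracle for String Isomorphism.

In particular, α-equivalence of such expressions is polynomial for every fixed $d$. For unbounded $d$ it is quasipolynomial, and polynomial-time Turing equivalent to String Isomorphism.

*Proof.* We show by induction on the rank that the sets $\mathit{Eq}$ of principal expressions are computed correctly and that their groups are in $\Gamma_d$. For expressions of different ranks the set is empty.

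The side children at the current rank are permuted principal expressions of smaller rank, and
$$\mathit{Eq}(\pi\cdot s,\pi'\cdot s')=\pi'\,\mathit{Eq}(s,s')\,\pi^{-1}.$$
So Lemma 4.4 yields the table of a $d$-bounded cell system. Theorem 5.4 and Lemma 4.5 yield the sets $\mathit{Eq}$ at the current rank. The words have empty bottoms and hence no wires, so these sets are the stored cosets themselves.

Apart from polynomially many transporter calls, each on a domain of polynomial size and for a group in $\Gamma_d$, the work is polynomial. Theorem 3.2 gives the time bound. A membership test decides α-equivalence. The converse reduction is Theorem 6.1. ∎

For $e=e'$ the algorithm returns the group that describes all fixpoint equations $\pi\cdot e\sim e$ satisfied by $e$.

LetrecEq also uses negative answers of the oracle. Membership in NP therefore needs a separate argument.

**Proposition 6.3.** α-equivalence of ground expressions given by a grammar is in NP.

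*Proof.* Run LetrecEq, and guess the answer to each transporter call. The answer $\emptyset$ is always allowed. For a guessed coset $gG$, verify that $g$ and the elements $gh$, for the generators $h$ of $G$, belong to the input coset and respect the relations. This takes polynomial time and shows that the guess is a subset of the correct answer. Reject if a step cannot be carried out or the polynomial time bound is exceeded. Accept if the final coset contains the identity on atoms.

If $e\sim e'$, the run with correct guesses accepts.

In an arbitrary run, every stored coset is contained in the set it stands for. This follows by induction. The constructions in Lemmas 4.3 and 4.4 turn valid maps into valid maps. The formula in Corollary 5.2 only composes valid maps and their inverses, whatever the twist $B$ is. The colouring may be wrong, but inclusion (3) holds for every choice of cuts. Hence acceptance implies $e\sim e'$. ∎

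## 7. Nominal unification of compressed expressions

We now admit rules $T\to X$ for expression variables $X$. In the denoted expressions, permutations are shifted down to suspensions $\pi\cdot X$. A *compressed unification problem* consists of such a grammar, equations $T\doteq T'$, and freshness constraints $a\#T$. A *solution* is a ground substitution, possibly capturing atoms, that makes the equated expressions α-equivalent and satisfies the constraints.

A subexpression of the input can be specified by a nonterminal and a preorder number, using polynomially many bits. The path to it runs along at most $S$ spines, defined as in Lemma 4.1. Descending them yields, in polynomial time, a grammar for the subexpression and a word grammar with permutations for the path; compare [10].

### 7.1. Problems with letrec

**Lemma 7.1.** If a compressed unification problem is solvable, then there are a solution $\sigma$ and an ordering of the variables with the following property. For every $X$, either $X\sigma=0$, or $X\sigma\sim\kappa\cdot(r\sigma)$, where $\kappa\in\mathrm{Sym}(\mathbb A_0)$ and $r$ is a subexpression of the input that contains only earlier variables.

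*Proof.* Let $\theta$ be a solution. The input neither binds nor moves atoms outside $\mathbb A_0$, so replacing their free occurrences by $0$ gives a solution again. We may thus assume $FA(X\theta)\subseteq\mathbb A_0$ for all $X$.

Call a ground expression *anchored* if it is α-equivalent to $\pi\cdot(r\theta)$, for some permutation $\pi$ and some subexpression $r$ of the input that is not a suspension. Define $h(e)=0$ if $e$ is not anchored. Otherwise $h$ keeps the top constructor and is applied to the children.

Being anchored is invariant under $\sim$ and under permutations. By induction, $h$ commutes with permutations and satisfies $FA(h(e))\subseteq FA(e)$. By $(*)$, it also respects $\sim$.

Put $X\sigma=h(X\theta)$. Induction gives $r\sigma=h(r\theta)$ for every subexpression $r$ of the input, so $\sigma$ is a solution.

If $X\theta$ is not anchored, then $X\sigma=0$. Otherwise $X\theta\sim\pi\cdot(r\theta)$ as above. The free atoms of $X\theta$ and of $r\theta$ lie in $\mathbb A_0$, so $\pi$ can be replaced by some $\kappa\in\mathrm{Sym}(\mathbb A_0)$. Applying $h$ gives $X\sigma\sim\kappa\cdot(r\sigma)$. Since $r$ is not a suspension, its variables have smaller $\theta$-values than $X$. Ordering the variables by the size of these values completes the proof. ∎

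**Theorem 7.2.** Solvability of compressed nominal letrec unification problems is NP-complete.

*Proof.* NP-hardness holds without compression [23]. For membership, guess the ordering and the data $\kappa,r$ of Lemma 7.1, and check the condition on the variables of each $r$. Extract a grammar for each $r$ from the original grammar. Replace every rule $T\to X$ by rules for $0$ or for $\kappa\cdot r$.

The result is a ground grammar of polynomial size, and it is non-recursive because of the ordering. Verify the equations by Proposition 6.3. Verify the freshness constraints by computing the free atoms as in Lemma 4.6. ∎

### 7.2. Problems without letrec

**Theorem 7.3.** In the language without letrec, solvability of compressed nominal unification problems is decidable in polynomial time. A grammar for a solution can be computed if one exists.

*Proof.* Combine the equations into one equation $s\doteq t$ by tupling. We maintain an acyclic set of definitions $X\mapsto\kappa\cdot r$, where $r$ is a subexpression of the input. Let $\sigma$ be their exhaustive application. The invariant is that every solution $\theta$ satisfies $X\theta\sim X\sigma\theta$ for all $X$. Each definition is extracted from the original grammar, so $s\sigma$ and $t\sigma$ always have grammars of polynomial size.

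The *skeleton* of an expression is obtained by erasing permutations and the names of atoms. The preorder words of the skeletons of $s\sigma$ and $t\sigma$ have word grammars of polynomial size [4]. If they differ, binary search with the equality test of [22] finds the first position $p$ of difference.

If neither subexpression at $p$ is a suspension, there is no solution. Otherwise, by symmetry, let them be $\pi\cdot X$ in $s\sigma$ and $u$ in $t\sigma$. Then $u$ is not a suspension of $X$. If $X$ occurs in $u$, there is no solution for reasons of size.

In the remaining case we define $X$. On each side, let the *address* of an atom be the depth of its innermost binder above $p$, or the atom itself if it has no such binder. Addresses are computed bottom-up on the word grammars of the two paths. For $a,b\in\mathbb A_0$, map $b$ to $a$ if the address of $b$ in $t\sigma$ equals the address of $a$ in $s\sigma$. This is a partial injection, and we extend it to some $\kappa\in\mathrm{Sym}(\mathbb A_0)$.

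In α-equivalent lambda-expressions, corresponding occurrences of atoms are bound at the same position, or are free and equal. Hence every solution $\theta$ satisfies $\pi\cdot X\theta\sim\kappa\cdot u\theta$.

The root of $u$ stems from a position of $t$ or of the right-hand side of a definition. Following the path to $p$ through the definitions, we find a subexpression $r$ of the input and a permutation $\pi'$ with $u=\pi'\cdot(r\sigma)$. Add the definition
$$X\mapsto\pi^{-1}\kappa\pi'\cdot r.$$
It preserves the invariant. It also preserves acyclicity, because $X$ does not occur in $r\sigma$.

Each step eliminates a variable, so after at most $S$ steps we have failed or the skeletons agree. In the latter case, let $\sigma_0$ be $\sigma$ followed by the replacement of all remaining variables by $0$.

Suppose there is a solution $\theta$. Then $s\sigma\theta\sim t\sigma\theta$, and replacing the subexpressions at the common variable positions by $0$ gives $s\sigma_0\sim t\sigma_0$. Moreover, $FA(r\sigma_0)\subseteq FA(r\sigma\theta)=FA(r\theta)$ for every input expression $r$, so $\sigma_0$ satisfies the freshness constraints. Thus the problem is solvable iff $\sigma_0$ is a solution. Theorem 6.2 with $d=2$ checks this in polynomial time. ∎

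## 8. Conclusion and future research

Sharing subexpressions takes α-equivalence of ground letrec-expressions from Graph Isomorphism to String Isomorphism. Sharing contexts and permitting permutations in a linear grammar adds no further difficulty, up to polynomial-time Turing reductions. For unification with expression variables, the bounds NP with letrec and P without letrec both survive this compression.

One case that we have not settled is that of garbage-free expressions with unboundedly many bindings. Their uncompressed equality test is polynomial [24], and they have no nontrivial symmetries on their free atoms [23]. A context inside such an expression may nevertheless have a large symmetry group, so LetrecEq only yields a quasipolynomial bound. Whether the compressed test is polynomial in this case is a question for future work.
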